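# Sharp root laws for the structured condition numbers of Toeplitz systems and consistent equality constrained least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the normwise condition number $\kappa$ of a Toeplitz problem can exceed the structured condition number $\kappa^S$ when only the coefficient matrices are perturbed. For nonsingular Toeplitz systems of order $n$ and the spectral norm, we prove $\kappa\le 49n^2(\kappa^S)^2$ and show that this bound is sharp up to an absolute constant. Earlier worst-case bounds lose a factor exponential in $n$. We also consider equality constrained least squares problems with zero residual whose stacked $N\times n$ coefficient matrix is a $p\times q$ array of Toeplitz blocks of equal width. For these, $\kappa\le C(\kappa^S)^{p+q}$, where $C$ is polynomial in $N$ when $p$, $q$ and $N-n$ are fixed. The exponent is optimal for all $p$ and $q$, already when $N=n$. Two examples show that $C$ can be exponentially large when $N-n$ is proportional to $n$, and that no such comparison holds for general residuals.

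**Keywords** Linear least squares problem · Equality constraint · Structured condition number · Toeplitz matrix · Displacement rank

**Mathematics Subject Classification** 65F35 · 65F20 · 15A12 · 15B05

## 1 Introduction and preliminaries

Given $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{s\times n}$, $b\in\mathbb R^m$ and $d\in\mathbb R^s$, consider the equality constrained linear least squares problem
$$
\mathrm{LSE}:\quad \min_{Bx=d}\|b-Ax\|. \tag{1.1}
$$
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. We suppose that $B$ has full row rank and that $M=[A^T,B^T]^T$ has full column rank. The solution is then unique and equals [5, 10]
$$
x=M^\sharp\begin{bmatrix}b\\ d\end{bmatrix},\qquad M^\sharp=\big[(AP)^\dagger,\ (I-(AP)^\dagger A)B^\dagger\big],\qquad P=I-B^\dagger B.
$$
The matrix $M^\sharp$ is a left inverse of $M$. It is $A^\dagger$ when there are no constraints and $M^{-1}$ when $M$ is square. We put $N=m+s$ and call $\rho=N-n$ the *redundancy*. The problem is *consistent* if the residual $r=b-Ax$ is zero. We always assume $x\ne0$.

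For a consistent problem, a perturbation $E$ of $M$ changes $x$ by $-M^\sharp Ex$ to first order. If $M$ belongs to a linear space $\mathbb S$ of structured matrices, the relative condition numbers for arbitrary and for structured $E$ are therefore
$$
\kappa=\|M\|\,\|M^\sharp\|,\qquad 
\kappa^S=\frac{\|M\|}{\|x\|}\max_{0\ne E\in\mathbb S}\frac{\|M^\sharp Ex\|}{\|E\|}. \tag{1.2}
$$
We have $1\le\kappa^S\le\kappa$, the first inequality coming from $E=M$.

Structured condition numbers of linear systems were studied by Higham and Higham [8] and by Rump [11]. Rump found that $\kappa/\kappa^S$ can be exponentially large for Toeplitz matrices. Rump and Sekigawa [12] showed that its worst value is $\Delta^n$ up to polynomial factors, with $\Delta\approx3.21$. Böttcher and Grudsky [4] proved that a large gap is unlikely when $x$ is random. Structured least squares problems were treated by Xu, Wei and Qiao [14]. For the LSE problem, Li and Wang [10] derived formulae for the structured and unstructured condition numbers. They observed a gap for Toeplitz $A$ and $B$ and left the analysis of the ratio open.

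A bound $\kappa^S\gtrsim\Delta^{-n}\kappa$ says nothing unless $\kappa$ is exponentially large in $n$. In particular, it does not decide whether a severely ill conditioned Toeplitz problem can be well conditioned in the structured sense. We answer this question by comparing $\kappa^S$ with a root of $\kappa$.

- For nonsingular Toeplitz systems, $\kappa^S\ge\sqrt\kappa/(7n)$. Thus the structure saves at most half of the lost digits, up to $\log_{10}(7n)$. Both the square root and the factor $n$ are optimal.
- For consistent LSE problems with Toeplitz $A$ and $B$ and bounded redundancy, $\kappa^S\ge\kappa^{1/3}/N^{O(1)}$.
- For consistent problems with $p\times q$ Toeplitz blocks of equal width and bounded redundancy, the root is $\kappa^{1/(p+q)}$. For nonsingular block Toeplitz systems with $\ell\times\ell$ blocks it is $\kappa^{1/(2\ell)}$.

Each of these exponents is attained by problems with $\rho=0$. A lower bound of order $\sqrt\kappa$ appears in [11] for circulant systems, where it depends on perturbing the right-hand side. We believe that the question of a square-root bound for Toeplitz matrices also goes back to [11, 12]. We know of no earlier worst-case lower bound for (1.2) by a positive power of $\kappa$ with only polynomial loss.

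Section 2 proves the general root law, and Section 3 gives its sharp form for Toeplitz systems. Section 4 shows that the exponent $p+q$ is optimal. The examples in Section 5 show that the restrictions on the redundancy and the residual cannot be dropped.

We close this section with notation and three tools. Entries are numbered from zero, and a vector or sequence $v$ is identified with $v(z)=\sum_a v_az^a$. Integrals are over the unit circle $\mathbb T$ with normalized measure, so $\|v\|$ is also the $L^2$ norm. The norm $\|v\|_1$ is the sum of the moduli of the coefficients, and $\|v\|_\infty$ is the supremum on $\mathbb T$. The projections $\Pi_+$, $\Pi_-$, $\Pi_{\ge n}$ and $\Pi_n$ keep the powers $z^a$ with $a\ge0$, $a<0$, $a\ge n$ and $0\le a<n$, respectively. The lower shift matrix of order $k$ is $Z_k$.

First, a function $f$ is a *symbol* of an $n\times n$ Toeplitz matrix $T$ if $Tv=\Pi_n(fv)$ for all $v\in\mathbb C^n$. By a theorem of Bakonyi and Timotin [1] (see also [2]), every such $T$ has a symbol with
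$$
\|f\|_\infty\le4\|T\|. \tag{1.3}
$$

Second, let $f$ be a polynomial of degree at most $D$, and let $\chi(z)=\prod_{k=1}^\rho(1-z/w_k)$ with $w_k\in\mathbb T$. Then
$$
\|f\|_\infty\le\binom{D+\rho}{\rho}\|f\chi\|_\infty. \tag{1.4}
$$
Indeed, up to a unimodular factor, $f(z)$ is the divided difference of $f\chi$ at $w_1,\dots,w_\rho,z$. For $z\in\mathbb T$, the Hermite–Genocchi formula bounds it by $\|(f\chi)^{(\rho)}\|_\infty/\rho!$. Applying Bernstein's inequality $\rho$ times gives (1.4).

Third, we use the transfer function of a displacement equation, a classical device [7, 9, 13]. Let $C$ be nonsingular, let $Z$ be nilpotent, and suppose that $ZC-CZ'=GH^T$. Define
$$
\chi(z)=\det(I-zZ'),\qquad R(z)=(I-zZ')^{-1},\qquad X(z)=C^{-1}(I-zZ)^{-1}G.
$$
If $\chi(z)\chi(w)\ne0$, then $W=I-(z-w)H^TR(z)X(w)$ satisfies
$$
X(z)W=R(z)(I-wZ')X(w),\qquad \det W=\frac{\chi(w)}{\chi(z)}. \tag{1.5}
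$$
To see this, put $\hat G=C^{-1}G$, $\hat Z=C^{-1}ZC=Z'+\hat GH^T$ and $Y(z)=I-zH^TR(z)\hat G$. From $(I-z\hat Z)R(z)\hat G=\hat GY(z)$ we get $X(z)Y(z)=R(z)\hat G$. Sylvester's determinant identity gives $\det Y(z)=\det(I-z\hat Z)/\chi(z)=1/\chi(z)$. Finally, $zR(z)-wR(w)=(z-w)R(z)R(w)$ yields $W=Y(z)Y(w)^{-1}$, and (1.5) follows.

## 2 The root law for the LSE problem

Let $N=m_1+\dots+m_p$ and $n=q\nu$. Take $\mathbb S$ to be the space of real matrices $(M_{ij})_{i\le p,\,j\le q}$ in which $M_{ij}$ is an $m_i\times\nu$ Toeplitz matrix. Each of $A$ and $B$ consists of whole block rows. The case of Toeplitz $A$ and $B$ is $p=2$, $q=1$.

**Theorem 2.1** *Let the problem (1.1) be consistent, let $M\in\mathbb S$, and put $\tau=p+q$. Then*
$$
\kappa\le 2^\rho\binom{\tau\nu+\rho}{\rho}\big(100\,\tau^2N^4\,\kappa^S\big)^{\tau}. \tag{2.1}
$$

*Proof.* Scale so that $\|M\|=\|x\|=1$, and write $K=\kappa^S$. We first complete $M$ to a square matrix without raising its displacement rank. Structured perturbations then control $X$ at one point, and (1.5) carries this control to a whole circle.

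*Step 1: a square completion.* Split $x$ into $q$ blocks of length $\nu$. Let $\xi$ be a block of largest norm and $j_0$ its index, so that $q^{-1/2}\le\|\xi\|\le1$. Let $v_i(w)\in\mathbb C^N$ have the entries $1,w,\dots,w^{m_i-1}$ in block row $i$ and zeros elsewhere. Define
$$
\mathcal A=\{\xi(\bar w)v_i(w):\ w\in\mathbb T,\ 1\le i\le p\}.
$$
Each $u\in\mathcal A$ equals $Ex$, where $E$ has the entries $w^{a-c}$ in block $(i,j_0)$ and is zero elsewhere. The real and imaginary parts of $E$ lie in $\mathbb S$ and have norm at most $\|E\|\le N$. Hence
$$
\|u\|\le N,\qquad \|M^\sharp u\|\le2NK\qquad(u\in\mathcal A). \tag{2.2}
$$

The set $\mathcal A$ is compact and spans $\mathbb C^N$. As in the maximal volume principle [3], choose $u_k=\xi(\bar w_k)v_{i_k}(w_k)\in\mathcal A$, $1\le k\le\rho$, to maximize $|\det[M,u_1,\dots,u_\rho]|$. The maximum is positive. Set
$$
C=[M,\varepsilon u_1,\dots,\varepsilon u_\rho],\qquad \varepsilon=(2N^{3/2}K)^{-1}.
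$$
By (2.2), $\|C\|^2\le5/4$ and $\|M^\sharp C\|\le\sqrt2$. Therefore
$$
\kappa=\|M^\sharp\|\le\sqrt2\,\|C^{-1}\|. \tag{2.3}
$$
Write any $u\in\mathcal A$ as $u=My+\sum_kc_ku_k$. Cramer's rule and maximality give $|c_k|\le1$. Applying $M^\sharp$ then gives $\|y\|\le2(1+\rho)NK\le2N^2K$. Since $C^{-1}u=(y,c/\varepsilon)$, we obtain
$$
\|C^{-1}u\|\le3N^2K\qquad(u\in\mathcal A). \tag{2.4}
$$

*Step 2: the displacement equation.* Let
$$
Z=\operatorname{diag}(Z_{m_1},\dots,Z_{m_p}),\qquad Z'=\operatorname{diag}(Z_\nu,\dots,Z_\nu,w_1^{-1},\dots,w_\rho^{-1}).
$$
Let the $p$ columns of $U$ be the unit vectors marking the first row of each block row. Let the $q$ columns of $V$ mark, among the columns of $C$, the last column of each block column of $M$.

The blocks of $M$ are Toeplitz, and each $u_k$ is a geometric progression within one block row. Hence $ZC-CZ'$ vanishes outside the marked rows and columns. Since $U^TZ=0$ and $Z'V=0$,
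$$
ZC-CZ'=GH^T,\qquad G=[U,\ ZCV],\qquad H^T=\begin{bmatrix}-U^TCZ'\\ V^T\end{bmatrix}. \tag{2.5}
$$
Here $G$ has $\tau$ columns, $\|H\|\le3/2$, $\|Z'\|\le1$, and $\chi(z)=\prod_k(1-z/w_k)$.

*Step 3: a bound at one point.* Fix $w\in\mathbb T$. The first $p$ columns of $X(w)$ are $C^{-1}v_i(w)$, and (2.4) applies to them after multiplication by $\xi(\bar w)$.

Now let $g$ be the $j$th column of $ZCV$, and write $M_{ij}=(t^i_{a-c})$. In block row $i$ we have $g_0=0$ and $g_a=t^i_{a-\nu}$ for $a\ge1$. Let $E$ vanish outside block column $j_0$ and have there the Toeplitz blocks $(e^i_{a-c})$, where
$$
e^i_l=\sum_{k=1-\nu}^{l}w^{l-k}t^i_k,\qquad 1-\nu\le l<m_i.
$$
Entry $a$ of block row $i$ of $Ex$ is $\sum_c\xi_c\sum_{k\le a-c}w^{a-c-k}t^i_k$. Separating the terms with $k\le a-\nu$ from the others gives
$$
Ex=w^\nu\xi(\bar w)(I-wZ)^{-1}g+Mx'. \tag{2.6}
$$
Here $x'$ equals $(I-wZ_\nu)^{-1}\xi$ in block $j$ and is zero elsewhere, so $\|C^{-1}Mx'\|=\|x'\|\le N$.

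The first row and first column of $M_{ij}$ have norm at most one, so $|e^i_l|\le2\sqrt N$. Thus $e^i(z)=\sum_le^i_lz^l$ satisfies $\|e^i\|\le3N$. Moreover,
$$
Ex=\sum_{i=1}^p\int e^i(\bar\zeta)\,\xi(\bar\zeta)v_i(\zeta)\,d\zeta,
$$
and (2.4) gives $\|C^{-1}Ex\|\le9pN^3K$. By (2.6), every column of $\xi(\bar w)X(w)$ has norm at most $10pN^3K$.

Put $\theta=|\xi(w)|/\|\xi\|_\infty\le1$. By (1.4) with $f=\xi^\tau$, we can choose $w\in\mathbb T$ so that
$$
\theta^\tau|\chi(w)|\ge\binom{\tau\nu+\rho}{\rho}^{-1}. \tag{2.7}
$$
Since $|\xi(\bar w)|=|\xi(w)|\ge\theta q^{-1/2}$, this $w$ satisfies
$$
\|X(w)\|\le\Omega:=10\tau^2N^3K/\theta.
$$

*Step 4: transfer to a circle.* Let $|z|=1-1/(2N)$. Then $\|R(z)\|\le2N$ and $|\chi(z)|\le2^\rho$. The $\tau\times\tau$ matrix $W$ in (1.5) has $\|W\|\le1+6N\Omega\le7N\Omega$. Using $\|W^{-1}\|\le\|W\|^{\tau-1}/|\det W|$, we find
$$
\|X(z)\|\le4N\Omega\,(7N\Omega)^{\tau-1}\frac{2^\rho}{|\chi(w)|}.
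$$
The Taylor coefficients of the first $p$ columns of $X(z)$ are exactly the columns of $C^{-1}$. Also $|z|^a\ge1/2$ for $a<N$. Parseval's identity therefore gives $\|C^{-1}\|_F\le2\sqrt p\,\max_z\|X(z)\|$. Together with (2.3) and (2.7), this yields
$$
\kappa\le2\sqrt p\;2^\rho\binom{\tau\nu+\rho}{\rho}(70\tau^2N^4K)^\tau.
$$
Since $2\sqrt p\le2^{\tau/2}$, we obtain (2.1). $\square$

**Remark 2.1** Permuting rows and columns turns a block Toeplitz matrix with $\ell\times\ell$ blocks into the case $p=q=\ell$. Reversing the columns within each block gives the same theorem for Hankel blocks.

**Remark 2.2** The condition numbers $\kappa_{LSE}$ and $\kappa^S_{LSE}$ of the full solution in [10] use a Frobenius norm with weights $\alpha_A,\alpha_B,\alpha_b,\alpha_d$, and they include perturbations of $b$ and $d$. Rescaling $(A,b)$ and $(B,d)$ reduces the first two weights to one.

Let $a$ and $a_S$ be the unstructured and structured norms of the matrix part of the derivative, and let $c$ be the norm of the remaining part. Then $\kappa_{LSE}^2\le a^2+c^2$ and $\kappa^S_{LSE}\ge\max(a_S,c)$. For a consistent problem, $\|E\|\le\|E\|_F\le\sqrt n\|E\|$ gives $\kappa/\kappa^S\le a/a_S\le\sqrt n\,\kappa/\kappa^S$. Hence
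$$
\frac{\kappa_{LSE}}{\kappa^S_{LSE}}\le\sqrt{2n}\,\frac{\kappa}{\kappa^S}. \tag{2.8}
$$
For Toeplitz $A$ and $B$, zero residual and bounded redundancy, the ratio considered in [10] is thus at most $N^{O(1)}\kappa^{2/3}$ for all weights, where $\kappa$ refers to the rescaled problem. As $\alpha_b,\alpha_d\to\infty$, the ratio tends to $a/a_S\ge\kappa/\kappa^S$. The lower bounds below apply to it in this limit.

## 3 The square-root law for Toeplitz systems

When $p=q=1$ and $\rho=0$, averaging over $w$ gives the exact dependence on the dimension.

**Theorem 3.1** *Let $M=T$ be a nonsingular real Toeplitz matrix of order $n$, and let $\mathbb S$ be the space of real Toeplitz matrices. For every $x\ne0$,*
$$
\kappa^S\ge\frac{\sqrt\kappa}{7n}. \tag{3.1}
$$

*Proof.* Again let $\|T\|=\|x\|=1$ and $K=\kappa^S$. Write $e_0,\dots,e_{n-1}$ for the unit vectors and $J$ for the reversal matrix, so that $T^T=JTJ$. Equation (2.5) holds with $C=T$, $Z=Z'=Z_n$ and
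$$
G=[e_0,g],\qquad H=[-Jg,Je_0],\qquad g=ZTe_{n-1}.
$$
Let $[y_1,y_2]=T^{-1}G=X(0)$. Then
$$
D:=T^{-1}Z-ZT^{-1}=(y_2y_1^T-y_1y_2^T)J.
$$
Solving this relation column by column gives an inversion formula of Heinig–Rost type [7]:
$$
T^{-1}=[y_1,Zy_1,\dots,Z^{n-1}y_1]+\sum_{k=0}^{n-2}Z^kD(Z^T)^{k+1}.
$$
Thus $\|T^{-1}\|\le\sqrt n\|y_1\|+(n-1)\|D\|$.

For $w\in\mathbb T$, write $X(w)=[X_1,X_2]$ and $\Sigma=X_2X_1^T-X_1X_2^T$. Equation (1.5) at $z=0$ reads
$$
[y_1,y_2]=(I-wZ)X(w)W^{-1},\qquad W=I+wH^TX(w),\qquad\det W=1.
$$
Since $W$ is $2\times2$ with determinant one, it follows that
$$
D=(I-wZ)\Sigma(I-wZ)^TJ,\qquad y_1=(I-wZ)(X_1-w\Sigma e_{n-1}).
$$
Replacing $X_2$ by $\tilde X_2=X_2+cX_1$, for any scalar $c$, does not change $\Sigma$. A QR factorization of $[X_1,\tilde X_2]$ shows that $\|\Sigma\|\le\|X_1\|\|\tilde X_2\|$. Using $2\sqrt n+4(n-1)\le17n/4$, we get
$$
\|T^{-1}\|\le2\sqrt n\,\|X_1(w)\|+\tfrac{17}{4}n\,\|X_1(w)\|\,\|\tilde X_2(w)\|. \tag{3.2}
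$$

We now bound $X_1$ and $\tilde X_2$ in mean square with respect to the probability measure $|x(w)|^2dw$. Let $E_l$ have ones on the diagonal $a-c=l$ and zeros elsewhere. Then $x(\bar w)X_1(w)=\sum_{|l|<n}w^lT^{-1}E_lx$, and so
$$
S^2:=\int|x|^2\|X_1\|^2=\sum_{|l|<n}\|T^{-1}E_lx\|^2\le2nK^2. \tag{3.3}
$$

By (1.3), $T$ has a symbol $f(z)=\sum_{l\in\mathbb Z}t_lz^l$ with $\|f\|_\infty\le4$. Choose $c(w)=\sum_{k\ge0}t_{-n-k}w^k$, which is defined almost everywhere. Then
$$
\tilde X_2(w)=T^{-1}\Big(\sum_{k\ge0}t_{a-n-k}w^k\Big)_{a=0}^{n-1}.
$$
Comparing Fourier coefficients in the $j$th component gives
$$
f(\bar w)X_{1,j}(w)=\eta_j(w)+w^j+w^n\tilde X_{2,j}(w),
$$
where $\eta_j$ contains only negative powers.

Multiply this identity by $x(w)$. The product $x\eta_j$ contains only powers below $n$, so it is orthogonal to $w^nx\tilde X_{2,j}$. Consequently,
$$
\|x\tilde X_{2,j}\|\le4\|xX_{1,j}\|+1.
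$$
Taking the Euclidean norm over $j$ gives $\big(\int|x|^2\|\tilde X_2\|^2\big)^{1/2}\le4S+\sqrt n$.

Finally, integrate (3.2) against $|x|^2$. The Cauchy–Schwarz inequality, (3.3) and $K\ge1$ yield
$$
\kappa\le2\sqrt n\,S+\tfrac{17}4nS(4S+\sqrt n)\le43n^2K^2.\qquad\square
$$

The next theorem shows that (3.1) has the right order in $n$ and $\kappa$ simultaneously.

**Theorem 3.2** *There are absolute constants $c,K_0,n_0>0$ with the following property. Whenever $n\ge n_0$ and $K_0\le K\le e^{n/100}$, there are a real symmetric positive definite Toeplitz matrix of order $n$ and a vector $x\neq0$ such that, for general Toeplitz perturbations,*
$$
\kappa^S\le K,\qquad\kappa\ge c\,n^2K^2.
$$

*Proof.* Put $k=\lfloor n/6\rfloor$ and $\varepsilon=(\sqrt3/2)^k$, and define
$$
x(z)=\Big(\frac{1+z+\dots+z^{k-1}}k\Big)^2\Big(\frac{1+z}2\Big)^k,\qquad u(z)=x(-z).
$$
On $\mathbb T$ we have $|x|\le1$, and $\|x\|^2\le\int|x|\le1/k$. Since $x(1)=1$ and $\deg x^2<n$, both $\|x\|$ and $\|u^2\|$ are at least $n^{-1/2}$.

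Let $\mathcal I=\{e^{i\theta}:|\theta|\le\pi/3\}$. Then $|x|\le\varepsilon$ outside $\mathcal I$, and $|u|\le\varepsilon$ outside $-\mathcal I$. The distance between these two arcs is one.

Take $h\ge1$ with $h^2\varepsilon\sqrt n\le1$. By the Fejér–Riesz theorem, there is a polynomial $a$ of degree less than $n$, with no zeros in the closed unit disc, such that $|a|^2=1+h^2|u|^2$ on $\mathbb T$. We have $|a|\le2h$ on $\mathbb T$ and $|a|^2\le2$ outside $-\mathcal I$.

Let $T$ have the symbol $|a|^{-2}$. It is real, symmetric and positive definite, and $1/6\le\int|a|^{-2}\le\|T\|\le1$. Its Rayleigh quotient at $u^2$ is at most $h^{-2}\|u\|^2/\|u^2\|^2\le11h^{-2}$. Hence
$$
\kappa\ge h^2/66. \tag{3.4}
$$

For $\psi\in L^2$, the Christoffel–Darboux formula for this weight takes the form
$$
T^{-1}\Pi_n\psi=a\,\Pi_+(\bar a\psi)-\bar a\,\Pi_{\ge n}(a\psi). \tag{3.5}
$$
To verify it, call the right-hand side $y$. It has no negative powers. It also equals $\bar a(I-\Pi_{\ge n})(a\psi)-a\Pi_-(\bar a\psi)$, so its degree is below $n$. Lastly,
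$$
y/|a|^2=\psi-\Pi_-(\bar a\psi)/\bar a-\Pi_{\ge n}(a\psi)/a,
$$
and $\Pi_n$ annihilates the last two terms.

If $E$ is Toeplitz and $\|E\|\le1$, then (1.3) gives $Ex=\Pi_n(ex)$ with $\|e\|_\infty\le4$. By (3.5),
$$
\|T^{-1}Ex\|\le8\sup\{\|a\Pi_+\psi\|:\ |\psi|\le|ax|\text{ on }\mathbb T\}.
$$
Split such a $\psi$ into its part $\psi_1$ on $\mathcal I$ and the remainder $\psi_2$. Then $|\psi_1|\le2|x|$ and $|\psi_2|\le2h\varepsilon$. On $-\mathcal I$, the Cauchy integral gives $|\Pi_+\psi_1|\le\int|\psi_1|\le2/k$. Estimating $a\Pi_+\psi_1$ separately outside and on $-\mathcal I$, we obtain
$$
\|a\Pi_+\psi\|\le4\|x\|+\frac2k\Big(1+\frac h{\sqrt k}\Big)+4h^2\varepsilon.
$$
Dividing by $\|x\|\ge n^{-1/2}$ shows that $\kappa^S\le C_1(1+h/n)$ for an absolute constant $C_1\ge1$.

Choose $K_0=2C_1$ and $h=nK/(2C_1)$. The requirement $h^2\varepsilon\sqrt n\le1$ holds for large $n$, because $\frac16\ln(2/\sqrt3)>\frac1{50}$. Then $\kappa^S\le K$, and (3.4) completes the proof. $\square$

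**Remark 3.1** In the range of Theorem 3.2, the supremum of $\kappa$ over Toeplitz systems with $\kappa^S\le K$ has order $n^2K^2$. Taking $K=K_0$ shows that no bound $\kappa^S\ge c\kappa^\gamma$ with $c,\gamma>0$ holds independently of the dimension.

**Remark 3.2** In the Toeplitz experiment of [10], $B$ is square. Then $P=0$ and $x=B^{-1}d$, so neither condition number depends on $A$ or $r$. This accounts for the insensitivity to $\|r\|$ reported there. Applying (2.8) and (3.1) to $Bx=d$ bounds the ratio by $10n^{3/2}(\|B\|\|B^{-1}\|)^{1/2}$ for every residual. We do not determine its average for random matrices.

## 4 Optimality of the exponent

To attain the exponent in (2.1), we arrange $p+q$ convolution operators around a circle. One of them has an inverse of size $h^{p+q}$. The junctions are designed so that a structured perturbation is amplified only by about $h$.

**Theorem 4.1** *Let $p,q,k\ge1$ be integers, let $\tau=p+q$, and let $N=n=600pq\tau k$. There are a nonsingular real matrix $M$, consisting of $p\times q$ Toeplitz blocks of size $(N/p)\times(N/q)$, and a vector $x\ne0$ such that*
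$$
\kappa^S\le17N^2\,3^k,\qquad\kappa\ge\frac{3^{\tau k}}{4\sqrt N}.
$$
*Hence, for fixed $p$ and $q$, no inequality $\kappa\le N^{O(1)}(\kappa^S)^\gamma$ with $\gamma<p+q$ holds for all problems with $\rho=0$.*

*Proof.* Put $h=3^k$, $\lambda=60\tau k$ and $D=5\lambda$, so that $N=2pqD$.

*Step 1: the construction.* Let $\varphi(z)=(2-z)^k$ and $\bar\varphi(z)=\varphi(1/z)$. On $\mathbb T$ we have $1\le|\varphi|\le h$. Define $f_j=f_j^+f_j^-$ by
$$
f_j^+=\varphi^{-j}\quad(1\le j\le\tau),\qquad f_j^-=\bar\varphi^{\,j}\quad(1\le j<\tau),\qquad f_\tau^-=1.
$$
These functions have real Fourier coefficients, and $|f_j|\le1$ on $\mathbb T$.

Index rows and columns by $\mathbb Z/N\mathbb Z$. A *cut at $c$* separates $c-1$ from $c$. Place $p$ row cuts at the multiples of $2qD$, and $q$ column cuts at $D$ plus the multiples of $2pD$. They delimit the block rows and block columns, respectively. Together they divide the circle into consecutive arcs $S_1,\dots,S_\tau$, each of length at least $D$.

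If the cyclic distance between $a$ and $c$ exceeds $\lambda$, put $M_{ac}=0$. Otherwise write $a-c\equiv l$ with $|l|\le\lambda$, and let $M_{ac}$ be the $l$th Fourier coefficient of $f_j$. Here $S_j$ is the arc containing $c$ if the short path from $c$ to $a$ crosses a column cut, and the arc containing $a$ otherwise.

Near a row cut the choice of $j$ depends only on $a$, and near a column cut only on $c$. Thus $M_{a+1,c+1}=M_{ac}$ unless $a$ passes a row cut or $c$ passes a column cut. All blocks are therefore Toeplitz.

Let the first block of $x$ be $\xi(z)=((1+z)/2)^{8\tau k}$, padded with zeros, and let the other blocks vanish. Then $\|x\|_1=1$ and $\|x\|\ge N^{-1/2}$. For $z=e^{i\theta}$ and $\sigma=\sin^2(\theta/2)$,
$$
|\varphi^\tau\xi|^2=\big((1+8\sigma)(1-\sigma)^8\big)^{\tau k}\le1. \tag{4.1}
$$

*Step 2: local inverses.* Move a cut to the origin of $\mathbb Z$. Let $f=f_j$ and $g=f_{j+1}$, with indices modulo $\tau$, be the functions on its left and right. Apart from the truncation to the band, $M$ agrees near the cut with the paired operator
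$$
Ly=\Pi_-(fy)+\Pi_+(gy)\quad\text{(row cut)},\qquad Ly=f\,\Pi_-y+g\,\Pi_+y\quad\text{(column cut)}.
$$
Integer powers of $\varphi$ preserve the range of $\Pi_+$, and those of $\bar\varphi$ preserve the range of $\Pi_-$. Substitution therefore verifies the standard Wiener–Hopf solutions [6] of $Ly=v$. For a row cut and a column cut, respectively, they are
$$
y=\frac1{f^-g^+}\Big[\Pi_+\Big(\frac{f^-}{g^-}v\Big)+\Pi_-\Big(\frac{g^+}{f^+}v\Big)\Big], \tag{4.2}
$$
$$
y=\frac{g^-}{f^-}\,\Pi_-\Big(\frac v{f^+g^-}\Big)+\frac{f^+}{g^+}\,\Pi_+\Big(\frac v{f^+g^-}\Big). \tag{4.3}
$$
For every $j$, the multipliers outside the projections have modulus at most $|\varphi|\le h$. Those inside have modulus at most $|\varphi|^\tau$. We use two kinds of right-hand side.

(a) If $v$ is a coordinate unit vector, then $\|y\|\le2h^{\tau+1}$.

(b) If $v=z^t\xi$, then $\|y\|\le2h$ by (4.1). At a row cut the same bound holds for $v=\Pi_\pm(z^t\xi)$. Indeed, this truncation removes one term of (4.2) and leaves the other unchanged.

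*Step 3: localization.* In both cases $\|v\|_1\le1$, and $v$ is supported within distance $8\tau k$ of a point $t$. Use the cut nearest to $t$, and put $\|y\|_*=\sum_a|y_a|(4/3)^{|a-t|}$.

Every multiplier in $L$, (4.2) and (4.3) has the form $\varphi^i\bar\varphi^{\,j}$ with $|i|,|j|\le\tau$. It is bounded by $\Gamma=13^{\tau k}$ on $2/3\le|z|\le3/2$, so its $l$th coefficient has modulus at most $\Gamma(2/3)^{|l|}$. Its operator norm for $\|\cdot\|_*$ is thus at most $17\Gamma$. Truncating it to $|l|\le\lambda$ changes it by at most $17\Gamma(3/4)^\lambda$ in $\|\cdot\|_1$. In particular,
$$
\|y\|_*\le2(17\Gamma)^2(4/3)^{8\tau k}.
$$

Let $y'$ be the restriction of $y$ to $|a-t|\le\lambda$. The window $|a-t|\le2\lambda$ contains at most one cut, so $M$ acts on $y'$ as the truncated $L$ does. Adding the two truncation errors and using $\tau k\ge2$ gives
$$
\|My'-v\|_1\le68\,\Gamma(3/4)^\lambda\|y\|_*\le39304\cdot1000^{-\tau k}\le h^{-\tau}. \tag{4.4}
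$$
Apply this to all coordinate vectors. Since $h^{-\tau}\le1/2$, a Neumann series in $\|\cdot\|_1$ shows that $M$ is nonsingular and that $\|M^{-1}v\|\le4h^{\tau+1}\|v\|_1$ for every $v$. For a vector of kind (b), (4.4) then gives $\|M^{-1}v\|\le2h+4h=6h$.

*Step 4: the two condition numbers.* Expanding $E\in\mathbb S$ along its diagonals writes $Ex$ as a combination of at most $2N$ vectors of kind (b). The coefficients are entries of $E$, so $\|M^{-1}Ex\|\le12Nh\|E\|$. Each row of $M$ involves at most two of the $f_j$, whence $\|M\|\le\sqrt{2N}$. It follows that $\kappa^S\le17N^2h$.

Since $|f_1|=1$ and $17\Gamma(3/4)^\lambda\le h^{-\tau}$, a column in the middle of $S_1$ has norm at least $1/2$. Hence $\|M\|\ge1/2$. Now let $y$ consist of the coefficients of $\varphi^\tau$, placed in the middle of $S_\tau$. Because $f_\tau\varphi^\tau=1$, the same truncation bound gives $\|My\|\le2$. On the other hand, $\|y\|\ge|\varphi(-1)|^\tau/\sqrt N=h^\tau/\sqrt N$. Therefore $\kappa\ge h^\tau/(4\sqrt N)$. $\square$

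**Remark 4.1** Since $M$ is nonsingular, any set of its block rows can serve as the constraints, and the resulting LSE problem is consistent. For $p=2$ and $q=1$ we obtain Toeplitz $A$ and $B$ with $\kappa^S=\kappa^{1/3+o(1)}$ as $k\to\infty$. A Toeplitz constraint thus raises the optimal exponent from two to three.

## 5 Examples

Both examples are Toeplitz least squares problems without constraints. The first concerns the redundancy and the second the residual.

**Example 5.1** Let $1\le\rho<n$, $m=n+\rho$ and $k=\lceil n/\rho\rceil$. Let $x\in\mathbb R^n$ be the polynomial $(1+z+\dots+z^{k-1})^\rho$, and put $\sigma=1/\|x\|$. Let $y\in\mathbb R^m$ be $z^{n-1}(1-z)^\rho$, scaled to unit length. Take $A$ to be the $m\times n$ Toeplitz matrix with first column $\sigma y$ and first row $(0,1,0,\dots,0)$, and set $b=Ax$. We claim that
$$
\kappa^S\le7\sqrt n,\qquad\kappa\ge\lceil n/\rho\rceil^\rho/\sqrt n. \tag{5.1}
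$$

Write $A=A_0+\sigma Y$, where $Y=[y,Z_my,\dots,Z_m^{n-1}y]$ and $A_0$ has ones on the first superdiagonal. Then $\|Y\|\le\sqrt n$ and $y^TA_0=0$. The first $n-1$ rows of $A$ are $[0,I_{n-1}]$, so $A$ has full column rank. The vector $x$ has at least $n/2$ positive integer entries, so $1\le\|A\|\le1+\sqrt2$. The first column of $A$ gives $\kappa\ge\|x\|\ge k^\rho/\sqrt n$.

Let $E$ be Toeplitz with $\|E\|\le1$. The vector of its diagonal values has norm at most $\sqrt2$. Hence
$$
|y^TEx|\le\sqrt2\,\|y(z)x(z)\|=\sqrt2\,\frac{\|(1-z^k)^\rho\|}{\|(1-z)^\rho\|}=\sqrt2.
$$
Put $v=A^\dagger Ex=v_0e_0+v'$ with $v'\perp e_0$. The first $n-1$ rows give $\|v'\|\le\|Av\|\le\|x\|$. The first normal equation is $\sigma(v_0+y^TYv')=y^TEx$, so $|v_0|\le(\sqrt2+\sqrt n)\|x\|$. These estimates prove (5.1).

In this range, the factor $2^\rho\binom{2n+\rho}\rho$ in (2.1) is at most $(17n/\rho)^\rho$. By (5.1), it is optimal for Toeplitz least squares up to $17^\rho$ and a fixed power of $n$. For $m=2n-1$ we get $\kappa^S\le7\sqrt n$ and $\kappa\ge2^{n-1}/\sqrt n$. By Theorem 3.1, no square Toeplitz system behaves in this way for large $n$.

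**Example 5.2** For $0<\sigma\le1$, let
$$
A=\begin{bmatrix}0&1\\0&0\\\sigma&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\\sigma\\0\end{bmatrix},\qquad\text{so that}\qquad x=\begin{bmatrix}0\\1\end{bmatrix},\qquad r=\begin{bmatrix}0\\\sigma\\0\end{bmatrix}.
$$
Here $\|A\|=\|x\|=1$. A perturbation $E$ of $A$ changes $x$ to first order by $(A^TA)^{-1}(E^Tr-A^TEx)$. For Toeplitz $E=(\epsilon_{a-c})$, this equals
$$
\begin{bmatrix}\sigma^{-2}(\sigma\epsilon_1-\sigma\epsilon_1)\\ \sigma\epsilon_0-\epsilon_{-1}\end{bmatrix}=\begin{bmatrix}0\\ \sigma\epsilon_0-\epsilon_{-1}\end{bmatrix}.
$$
The structured condition number with respect to $A$ is therefore at most $\sqrt2$. A unit perturbation of the lower right entry alone produces the first-order change $(-1/\sigma,0)^T$. Thus, for real data with nonzero residual and fixed $b$, the ratio of the two condition numbers is unbounded even at size $3\times2$.
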